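# Event-triggered Consensus at the Continuous-time Rate for Directed Topologies with a Detailed Balanced Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when first-order consensus with sampled and held broadcasts converges at least as fast as with continuous feedback. Suppose that the network has a spanning tree. Let $\lambda$ be the exponential rate of the continuous protocol and $d_i$ the in-degree of agent $i$. We prove that, if the root component satisfies detailed balance, no rate is lost under any asynchronous trigger times whose gaps are at most $1/(d_i+\lambda)$ in that component and $1/d_i$ elsewhere. This covers all connected undirected graphs and all digraphs rooted at a single leader. Conversely, without detailed balance there are positive agent gains for which arbitrarily frequent broadcasts can lower the rate. The static rule studied by Yi, Lu and Chen imposes no upper bound on the gaps. We bound its relative loss of rate on strongly connected, detailed balanced graphs, and show that the order of this bound is attained on weighted undirected trees with six agents. Under detailed balance we also give a self-triggered principle that has the full rate and a positive minimum inter-event time, and uses no global parameter.

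## 1 Introduction

In event-triggered consensus, each agent broadcasts its state at isolated times, and its neighbours hold the last value received. See Dimarogonas et al. (2012) and the survey by Nowzari et al. (2019). The usual analysis treats the holding error as a disturbance and pays for it with part of the rate $\lambda$ of the continuous protocol. For the static rule with parameter $\gamma\in(0,1)$, which goes back to Garcia et al. (2013), the rates certified on undirected graphs by Yi et al. (2014) and by Nowzari and Cortés (2016) are below $(1-\gamma)\lambda/2$. The exponential thresholds of Seyboth et al. (2013) give any rate below $\lambda$, but their tuning uses $\lambda$. Yi et al. (2014) also allow faster thresholds, without a uniform lower bound on the inter-event times. Berneburg and Nowzari (2019) obtain a designable minimum inter-event time. Ong and Cortés (2021) enforce a prescribed Lyapunov decay by means of auxiliary consensus dynamics.

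Our starting point is a remark on the simulation in Yi et al. (2014). On a directed network of four agents, two of their rules were at least as fast as continuous feedback. For which networks, and which trigger times, is such a comparison a theorem?

The closest results that we know are the following. Moradian and Kia (2018, 2019) show that a small delay accelerates consensus on undirected graphs. Their delay is constant and common to all agents, so the Laplacian modes decouple. Asynchronous broadcasts couple these modes. Xiao et al. (2017) allow arbitrary asynchronous broadcasts on undirected graphs and prove convergence under a spectral bound on the gaps, but do not recover the rate $\lambda$.

This paper makes three contributions. (i) We prove that all sufficiently frequent broadcasts preserve the rate, for every choice of agent gains, if and only if the root component satisfies detailed balance. The admissible gaps are explicit, and close to the best possible degree-based bounds when $\lambda\ll d_i$. (ii) For the unmodified static rule on strongly connected, detailed balanced graphs, we bound the relative loss of rate. Examples show that a loss does occur, even on an undirected graph. (iii) Under detailed balance, we give Zeno-free self-triggered principles that keep the full rate and use only the weights of each agent's own links.

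Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_i$ is the $i$-th coordinate vector.

## 2 Preliminaries and problem formulation

Let $\mathcal G$ be a weighted digraph on $m\ge2$ agents. We have $a_{ij}>0$ when agent $i$ listens to agent $j\neq i$, and $a_{ij}=0$ otherwise. Put $d_i=\sum_ja_{ij}$ and $L=[a_{ij}]-\mathrm{diag}[d_i]$. We always assume that $\mathcal G$ has a spanning tree.

The *root component* $\mathcal R$ consists of the agents whose information can reach every agent. It is strongly connected and listens to no other agent. The remaining agents form the set $\mathcal F$ of *followers*. Listing them first gives
$$L=\begin{bmatrix}-B&*\\0&L^{\mathcal R}\end{bmatrix}.$$
If $|\mathcal R|=1$, the root agent is a *single leader*. Its state is constant, so it needs to broadcast only once, and we exempt it from all triggering conditions.

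The following facts are standard (Ren and Beard, 2005; Berman and Plemmons, 1994, Ch. 6).

**Lemma 1.** (i) Zero is a simple eigenvalue of $-L$, and the other eigenvalues have positive real parts. There is a unique $\xi\ge0$ with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$, and $\xi_i>0$ exactly for $i\in\mathcal R$. (ii) A real matrix with nonpositive off-diagonal entries, all of whose eigenvalues have positive real parts, has an entrywise nonnegative inverse.

Let $\lambda$ be the smallest real part of a nonzero eigenvalue of $-L$. We call $L$ *detailed balanced* if
$$\xi_ia_{ij}=\xi_ja_{ji}\qquad\text{for all } i,j\in\mathcal R .$$
This holds for undirected graphs and for graphs with a single leader. It puts no restriction on the followers.

Agent $i$ broadcasts at trigger times $0=t^i_1<t^i_2<\cdots$, finitely many in each bounded interval. Let $\hat x_i(t)$ be its last broadcast state and $e_i=\hat x_i-x_i$. The system is
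$$\dot x(t)=u(t)=L\hat x(t).\tag{1}$$
The weighted average $\bar x=\xi^\top x$ is constant, and in the proofs we subtract it so that $\bar x=0$. The *rate* of a trajectory is
$$r=\liminf_{t\to\infty}\Big(-\frac1t\ln\|x(t)-\bar x\mathbf 1\|\Big).$$
The continuous protocol $\dot x=Lx$ has $r=\lambda$ for almost every initial state.

We say that agent $i$ has *gaps at most* $h$ if it broadcasts infinitely often and $t^i_{k+1}-t^i_k\le h$ for all $k$. We call $L$ *lossless* if there is $h>0$ such that $r\ge\lambda$ for every initial state and all trigger times with gaps at most $h$. The trigger times may be generated in any way, in particular by a state-dependent rule.

## 3 Event-triggered principles

First let $\mathcal G$ be strongly connected and $L$ detailed balanced. Then $L$ is self-adjoint for $\langle y,z\rangle=\sum_i\xi_iy_iz_i$, and
$$\langle y,-Ly\rangle=\frac12\sum_{i,j}\xi_ia_{ij}(y_i-y_j)^2\le2\sum_i\xi_id_iy_i^2.\tag{2}$$
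Let $\|\cdot\|_\xi$ be the associated norm and $P=I-\mathbf 1\xi^\top$ the orthogonal projection that removes the mean. As in Yi et al. (2014), take
$$V(t)=\frac12\sum_i\xi_i(x_i(t)-\bar x)^2 .$$

Fix $0<\rho\le\lambda$. The operator $M=-L-\rho P$ is positive semi-definite. With $g=u+\rho x$, we have $\dot V+2\rho V=\langle x,g\rangle$ and $M\hat x=-g-\rho Pe$. Expanding gives, for every vector $v$,
$$\langle\hat x-v,M(\hat x-v)\rangle+\rho\|P(v-e)\|_\xi^2=-\langle x,g\rangle-\langle e,g+\rho x\rangle+2\langle v,g\rangle+\langle v,-Lv\rangle .$$
The left side is nonnegative. Taking $v_i=-g_i/(2d_i)$ and using (2), we obtain
$$\dot V+2\rho V\le-\sum_i\xi_i\varphi_i,\qquad \varphi_i=\frac{(\dot x_i+\rho x_i)^2}{2d_i}+e_i(\dot x_i+2\rho x_i).\tag{3}$$

Each $\varphi_i$ involves only one agent. It need not be nonnegative, but it can be integrated between that agent's own trigger times. Wirtinger's inequality and the passivity of the holding error are familiar tools for such integrals (Liu and Fridman, 2012; Fujioka, 2009). We need the following weighted form.

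**Lemma 2.** Let $d,\rho>0$ and $0<\ell\le1/(d+\rho)$. Every Lipschitz function $y$ on $[0,\ell]$ satisfies
$$J:=\int_0^\ell \mathrm e^{2\rho t}\Big[\frac{(\dot y+\rho y)^2}{2d}+(y(0)-y)(\dot y+2\rho y)\Big]dt\ \ge\ \frac{\rho^2\ell}{4}\int_0^\ell \mathrm e^{2\rho t}y^2\,dt .$$

**Proof.** Put $f=\mathrm e^{\rho t}y$ and $z=\rho\ell$, so that $0<z<1$ and $d\ell\le1-z$. Write $f(0)=\alpha+\beta$ and $f(\ell)=\alpha-\beta$. We have
$$\mathrm e^{2\rho t}(\dot y+2\rho y)=(\mathrm e^{2\rho t}y)',\qquad \mathrm e^{2\rho t}y(\dot y+2\rho y)=f\dot f+\rho f^2 .$$
Hence, with $\omega^2=2d\rho(1+z/4)$,
$$J-\frac{\rho z}4\int_0^\ell f^2=\frac1{2d}\int_0^\ell(\dot f^2-\omega^2f^2)+(\mathrm e^z-1)\alpha^2-(\mathrm e^z+1)\beta^2.\tag{4}$$

Let $\theta=\omega\ell/2$. Then $\theta^2\le z(1-z)(1+z/4)/2\le z/2$, so $\omega\ell<\pi$. Split $f$ into the solution of $\ddot f+\omega^2f=0$ with the same end values and a function vanishing at both ends. The cross term integrates to zero, and the second part contributes nonnegatively by Wirtinger's inequality. Therefore
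$$\int_0^\ell(\dot f^2-\omega^2f^2)\ge2\omega(\beta^2\cot\theta-\alpha^2\tan\theta),$$
and (4) is at least
$$\Big[\mathrm e^z-1-z\Big(1+\frac z4\Big)\frac{\tan\theta}\theta\Big]\alpha^2+\Big[\frac{2\theta\cot\theta}{d\ell}-1-\mathrm e^z\Big]\beta^2 .$$

Now $\theta\cot\theta\ge\cos\theta\ge1-z/4$. The first bracket is nonnegative because
$$\frac{\mathrm e^z-1}{z}\Big(1-\frac z4\Big)\ge\Big(1+\frac z2+\frac{z^2}6\Big)\Big(1-\frac z4\Big)=1+\frac z4+\frac{z^2-z^3}{24}.$$
Since $\mathrm e^z\le1/(1-z)$, the second bracket is at least
$$\frac{2-z/2}{1-z}-1-\frac1{1-z}=\frac{z}{2(1-z)}>0.\qquad\blacksquare$$

**Theorem 1.** Suppose that $\mathcal G$ is strongly connected and $L$ is detailed balanced. Let $0<\rho\le\lambda$, the value $\rho=\lambda$ included. If each agent $i$ has gaps at most $1/(d_i+\rho)$, then
$$V(t)\le \mathrm e^{-2\rho t}V(0)\qquad\text{for all }t\ge0 .$$
If, in addition, all inter-event times are at least $\tau>0$, then
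$$\int_0^\infty \mathrm e^{2\rho t}V(t)\,dt\le\frac{2V(0)}{\rho^2\tau}.\tag{5}$$

**Proof.** By (3),
$$\mathrm e^{2\rho t}V(t)+\sum_i\xi_i\int_0^t\mathrm e^{2\rho s}\varphi_i(s)\,ds\le V(0).$$
Cut the $i$-th integral at the trigger times of agent $i$. Lemma 2 applies to every piece, including the last, incomplete one. This proves the first claim. For (5), use the right side of Lemma 2 on the complete pieces and let $t\to\infty$. ∎

**Remark 1.** (i) For $\rho=\lambda$, the first estimate is exactly the optimal estimate for continuous feedback. The integral in (5) then diverges under continuous feedback for almost every initial state. In this sense holding is a strict improvement.

(ii) The bound $1/(d_i+\lambda)$ cannot be replaced by $1/(d_i+c\lambda)$ with $0\le c<1/2$. On an even undirected cycle with unit weights, let all agents broadcast with period $h=1/(2+c\lambda)$. In each period the alternating mode is multiplied by $-(1-2c\lambda h)$. Its rate is $(2c+o(1))\lambda$ as $m\to\infty$, and for $c=0$ it does not decay at all.

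We next pass to reducible topologies. The followers need no symmetry, because of the following estimate.

**Lemma 3.** Let $0<\rho<d$ and $0<\ell\le1/d$. If $\dot y=-d\,y(0)+(d-\rho)n(t)$ on $[0,\ell]$, with $n$ bounded and measurable, then
$$\mathrm e^{2\rho\ell}y(\ell)^2\le y(0)^2+(d-\rho)\int_0^\ell \mathrm e^{2\rho t}\big[n(t)^2-y(0)^2\big]dt .$$

**Proof.** Put $z=\rho\ell<1$ and $E=\int_0^\ell \mathrm e^{2\rho t}dt=\ell\,\mathrm e^z(\sinh z)/z$. Let $\alpha=\mathrm e^z(1-d\ell)\ge0$ and $\beta=(d-\rho)E$. Since $(d-\rho)\ell\le1-z$,
$$\alpha+\beta=\mathrm e^z\Big[1-z+(d-\rho)\ell\Big(\frac{\sinh z}z-1\Big)\Big]\le(1-z)\frac{\mathrm e^{2z}-1}{2z}\le1 .$$
The last step is the inequality $\mathrm e^{2z}\le(1+z)/(1-z)$.

Let $N=(E^{-1}\int_0^\ell \mathrm e^{2\rho t}n^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\mathrm e^z|\int_0^\ell n|\le EN$. Thus
$$\mathrm e^z|y(\ell)|\le\alpha|y(0)|+\beta N\le(1-\beta)|y(0)|+\beta N .$$
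By convexity, $\mathrm e^{2z}y(\ell)^2\le(1-\beta)y(0)^2+\beta N^2$, which is the claim. ∎

**Theorem 2.** Suppose that $\mathcal G$ has a spanning tree and $L$ is detailed balanced. If each root agent has gaps at most $1/(d_i+\lambda)$ and each follower has gaps at most $1/d_i$, then every trajectory of (1) has $r\ge\lambda$.

**Proof.** Theorem 1, applied to $L^{\mathcal R}$, gives $x_j=O(\mathrm e^{-\lambda t})$ for $j\in\mathcal R$. For a single leader this is trivial. Since the gaps are bounded,
$$b_i(t):=\sum_{j\in\mathcal R}a_{ij}\hat x_j(t)=O(\mathrm e^{-\lambda t}),\qquad i\in\mathcal F.\tag{6}$$

Fix $0<\rho<\lambda$. By Lemma 1(ii), the vectors $v=(B-\rho I)^{-1}\mathbf 1$ and $w=(B^\top-\rho I)^{-1}\mathbf 1$ are positive. With all sums now taken over $\mathcal F$,
$$(d_i-\rho)v_i=1+\sum_ja_{ij}v_j,\qquad(d_j-\rho)w_j=1+\sum_iw_ia_{ij}.\tag{7}$$
In particular $d_i>\rho$. The variables $y_i=x_i/v_i$ satisfy
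$$\dot y_i=-d_i\hat y_i+(d_i-\rho)n_i,\qquad n_i=\frac{b_i+\sum_ja_{ij}v_j\hat y_j}{(d_i-\rho)v_i}.$$
By (7), $n_i$ is a convex combination of $b_i$ and the $\hat y_j$. Jensen's inequality and the second identity in (7) give
$$\sum_iw_iv_i(d_i-\rho)(n_i^2-\hat y_i^2)\le\sum_iw_ib_i^2 .$$

Lemma 3, summed over the holding intervals of agent $i$, gives
$$\mathrm e^{2\rho t}y_i(t)^2\le y_i(0)^2+(d_i-\rho)\int_0^t\mathrm e^{2\rho s}(n_i^2-\hat y_i^2)\,ds.\tag{8}$$
Multiplying by $w_iv_i$ and adding, we get
$$\mathrm e^{2\rho t}\sum_iw_iv_iy_i(t)^2\le\sum_iw_iv_iy_i(0)^2+\sum_iw_i\int_0^\infty \mathrm e^{2\rho s}b_i^2\,ds .$$
The right side is finite by (6). So $r\ge\rho$ for every $\rho<\lambda$. ∎

**Remark 2.** The bound $1/d_i$ cannot be replaced by $c/d_i$ with $c>1$. Let two followers listen to each other with weight $1-\epsilon$ and to a leader with weight $\epsilon$. With the common period $c$, their difference is multiplied in each period by $1-c(2-\epsilon)$. This is less than $-1$ for small $\epsilon$.

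Giving agent $i$ a gain $k_i>0$ replaces $L$ by $KL$, where $K=\mathrm{diag}[k_i]$. We now show that detailed balance is exactly the condition that protects the rate for all gains.

**Theorem 3.** Suppose that $\mathcal G$ has a spanning tree. Then $KL$ is lossless for every positive diagonal $K$ if and only if $L$ is detailed balanced.

**Proof.** Gains preserve detailed balance, since $\xi$ is replaced by a multiple of $K^{-1}\xi$. Sufficiency therefore follows from Theorem 2.

For necessity we may assume that $\mathcal G$ is strongly connected. Indeed, the root component evolves autonomously, and a large common gain for the followers makes it determine $\lambda$.

*Step 1: a trigger pattern.* Let $A=KL$. Suppose that its rate $\lambda$ is a simple eigenvalue of $-A$, with right and left eigenvectors $v$ and $l$. Fix an agent $j$, and put $E=\mathbf 1_j\mathbf 1_j^\top$ and $p=l_jv_j/(l^\top v)$. The number $p$ is the participation factor of Pérez-Arriaga et al. (1982).

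Let agent $j$ broadcast with period $h$ and all others with period $h/n$, where $n$ is a fixed positive integer. The states $x^k=x(kh/n)$ satisfy
$$x^{k+1}=x^k+\frac hnAx^0+\frac hnA(I-E)(x^k-x^0),\qquad0\le k<n .$$
Hence the transition matrix over one period is
$$I+hA+\frac{h^2}2\Big(1-\frac1n\Big)A(I-E)A+O(h^3).$$
Subtract $I$, divide by $h$, and apply first-order perturbation of a simple eigenvalue. This shows that the transition matrix has a real eigenvalue
$$1-h\lambda+\frac{h^2\lambda^2}2\Big(1-\frac1n\Big)(1-p)+O(h^3).$$
The trajectory starting at its eigenvector has
$$r=\lambda+\frac{h\lambda^2}2\Big[1-\Big(1-\frac1n\Big)(1-p)\Big]+O(h^2).\tag{9}$$
If $p<0$, we can fix $n$ so that the bracket is negative. Then $r<\lambda$ for all small $h$. It remains to find gains for which $p<0$.

*Step 2: two slow agents.* Let $\Xi=\mathrm{diag}[\xi_i]$, and suppose that $C=-\Xi L$ is not symmetric. Its rows and columns sum to zero, and $y^\top Cy=\frac12\sum_{i,k}\xi_ia_{ik}(y_i-y_k)^2$. So every proper principal submatrix of $C$ has a positive definite symmetric part.

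Delete one row and the corresponding column, with index $b$, and let $G$ be the inverse of what remains. It is not symmetric, since otherwise $C$ would be. Choose $a\ne j$ with $G_{ja}\ne G_{aj}$. Set
$$c=1/G_{aa}>0,\qquad\phi_i=cG_{ia},\qquad\psi_i=cG_{ai},\qquad\phi_b=\psi_b=0 .$$
Then $C\phi=C^\top\psi=c(\mathbf 1_a-\mathbf 1_b)$ and $\phi_a=\psi_a=1$. By the maximum principle, the entries of $\phi$ and $\psi$ lie in $[0,1]$.

Pick $\sigma$ strictly between $\phi_j$ and $\psi_j$, and put $v=\phi-\sigma\mathbf 1$ and $w=\psi-\sigma\mathbf 1$. Let $N_0$ be diagonal, with entry $c/(1-\sigma)$ at $a$, entry $c/\sigma$ at $b$, and zeros elsewhere. Then
$$Cv=N_0v,\qquad C^\top w=N_0w,\qquad w^\top N_0v=c,\qquad w_jv_j<0 .$$

*Step 3: positive gains.* Let $N_\epsilon=N_0+\epsilon I$ and $K=N_\epsilon^{-1}\Xi$, so that $-KL=N_\epsilon^{-1}C$. The polynomial $\det(zN_0-C)$ has degree exactly two, with roots $0$ and $1$. As $\epsilon\downarrow0$, the spectrum of $-KL$ therefore consists of $0$, a simple real eigenvalue $\lambda_\epsilon\to1$, and eigenvalues whose moduli tend to infinity.

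The real parts of the latter also tend to infinity. To see this, note that $y^*Cy$ is unchanged by adding a constant vector to $y$, and that its real part is positive definite modulo constants. Thus $|y^*Cy|\le c'\,\mathrm{Re}\,y^*Cy$ for some constant $c'$, while every eigenvalue has the form $y^*Cy/y^*N_\epsilon y$. So $\lambda_\epsilon$ is the rate of $KL$ for small $\epsilon$.

The root $1$ is simple, so $N_0-C$ has corank one. The right and left null vectors $v^\epsilon,w^\epsilon$ of $\lambda_\epsilon N_\epsilon-C$ can thus be scaled to converge to $v,w$. The corresponding left eigenvector of $-KL$ is $N_\epsilon w^\epsilon$. For small $\epsilon$,
$$p=\frac{\epsilon\,w_j^\epsilon v_j^\epsilon}{(w^\epsilon)^\top N_\epsilon v^\epsilon}<0.\qquad\blacksquare$$

**Corollary 1.** A digraph with a spanning tree is lossless for all positive link weights if and only if its root component is a single leader or a tree with all links two-way.

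**Proof.** On such a tree, summing $\xi^\top L=0$ over one side of a link gives detailed balance across that link. Any other root component contains a one-way link or a two-way cycle of length at least three. The first violates detailed balance. The second violates it once the products of the weights in the two directions are made different, as in Kolmogorov's criterion (Kelly, 1979). Apply Theorem 3, noting that gains only change the weights. ∎

We now turn to the static rule in Theorem 3 of Yi et al. (2014); see also Nowzari and Cortés (2016). Fix $\gamma\in(0,1)$ and $0<\varepsilon_i<\sqrt\gamma/(2d_i)$, and let $\hat q_i=\sum_ja_{ij}(\hat x_j-\hat x_i)^2$. Agent $i$ triggers when

- **(a)** $e_i\ne0$ and $|e_i|\ge\vartheta_i:=\sqrt{\gamma\hat q_i/(4d_i)}$, or
- **(b)** it receives a message less than $\varepsilon_i$ after its own last trigger.

Triggers at one instant are resolved in rounds. All enabled agents broadcast together and the conditions are then checked again, with each agent broadcasting at most once per instant.

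We recall why Zeno behaviour cannot occur. Since $u_i^2\le d_i\hat q_i$, an agent with zero error that hears nothing needs time at least $\sqrt\gamma/(2d_i)$ to meet (a). By (b), an agent triggering in the first round of an instant has therefore been silent for at least $\varepsilon_i$. So bounded intervals contain finitely many trigger instants.

This rule imposes no upper bound on the gaps, so Theorem 1 does not apply. A circle-criterion argument nevertheless shows that it loses little when $\lambda$ is small compared with $d_{\min}=\min_id_i$.

**Theorem 4.** Suppose that $\mathcal G$ is strongly connected and $L$ is detailed balanced. Under the static rule, every trajectory has
$$r\ge\frac\lambda{1+\beta},\qquad\beta=\sqrt{\frac{\gamma\lambda}{\gamma\lambda+2(1-\gamma)d_{\min}}}.$$

**Proof.** Put $\kappa=2(1-\gamma)d_{\min}$ and $\rho=\lambda/(1+\beta)$. By (2) and (a),
$$\gamma\langle e,-Le\rangle+\kappa\|e\|_\xi^2\le2\sum_i\xi_id_ie_i^2\le\gamma\langle\hat x,-L\hat x\rangle .$$
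Take $\langle\cdot,\cdot\rangle$-orthonormal eigenvectors of $-L$ for its nonzero eigenvalues $\nu_k\ge\lambda$. Let $X_k,\hat X_k$ be the corresponding coordinates of $x,\hat x$. Then $\dot X_k=-\nu_k\hat X_k$ and $\sum_kS_k\ge0$, where
$$S_k=\gamma\nu_k\hat X_k^2-(\gamma\nu_k+\kappa)(\hat X_k-X_k)^2 .$$
Let $c_k=\rho/\nu_k<1$ and $p_k=\gamma+\kappa(1-c_k)/\nu_k>0$. Expansion gives
$$2p_kX_k(\dot X_k+\rho X_k)+S_k=-\kappa(\hat X_k-c_kX_k)^2-\big[\kappa(1-c_k)^2+\gamma(\nu_k-2\rho)\big]X_k^2 .$$
The bracket increases with $\nu_k$, and it vanishes at $\nu_k=\lambda$ by the choice of $\beta$. Hence $\mathrm e^{2\rho t}\sum_kp_kX_k^2$ is nonincreasing. ∎

## 4 Distributed self-triggered principles

The gap bound for root agents in Theorem 2 contains $\lambda$. It can be replaced by the local quantity
$$h_i=\frac1{2d_i+\max_ja_{ji}},$$
which equals $1/(2d_i+1)$ on an undirected graph with unit weights. Indeed, let $L$ be detailed balanced, $|\mathcal R|\ge2$ and $i\in\mathcal R$. The Rayleigh quotient of $\mathbf 1_i-\xi_i\mathbf 1$ on $\mathcal R$ gives
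$$\lambda\le\frac{d_i}{1-\xi_i}=d_i+\frac{\sum_{j\ne i}\xi_ja_{ji}}{1-\xi_i}\le d_i+\max_ja_{ji}.$$
So $h_i\le1/(d_i+\lambda)$ for root agents, and clearly $h_i\le1/d_i$ for followers. An agent need not know which kind it is.

Between messages, the error can be predicted exactly:
$$e_i(t)=e_i(s)-(t-s)u_i(s).\tag{10}$$
In both principles below, $t^i_k$ is the last trigger time of agent $i$, and initially $s=t^i_k$.

*Distributed self-triggered principle 1 (static rule with a deadline).* Choose $\gamma\in(0,1)$ and $0<\varepsilon_i<\min\{h_i,\sqrt\gamma/(2d_i)\}$.

1. At time $s$, predict by (10) the first time at which (a) holds. Let $\tau$ be the smaller of that time and $t^i_k+h_i$.
2. If no message arrives before $\tau$, trigger at $\tau$.
3. If a message arrives earlier, trigger if (b) holds. Otherwise set $s$ to the arrival time and return to step 1.

*Distributed self-triggered principle 2 (guaranteed silence).*

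1. At time $s$, use (10) to compute, with $\inf\emptyset=\infty$,
$$\tau=\inf\big\{t\ge\max(s,\,t^i_k+h_i):\ e_i(t)\,[u_i(s)+2d_ie_i(t)]>0\big\}.$$
2. If no message arrives before $\tau$, trigger at $\tau$.
3. If a message arrives earlier, set $s$ to the arrival time and return to step 1.

Under principle 2, an agent that has not moved since its last broadcast stays silent.

**Theorem 5.** Suppose that $\mathcal G$ has a spanning tree and $L$ is detailed balanced. Under either principle there is no Zeno behaviour, and every trajectory has $r\ge\lambda$. If $\mathcal G$ is strongly connected, then $V(t)\le \mathrm e^{-2\lambda t}V(0)$ for all $t\ge0$. Under principle 2, every inter-event time of agent $i$ is at least $h_i$.

**Proof.** For principle 1, the argument excluding Zeno behaviour for the static rule still applies because $h_i>\varepsilon_i$. Theorems 1 and 2 give the rest.

For principle 2, the minimum inter-event time holds by construction. Each holding interval consists of an initial part of length $h_i$, to which Lemma 2 or Lemma 3 applies, and a remainder on which
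$$e_i(u_i+2d_ie_i)\le0\quad\text{almost everywhere}.\tag{11}$$
For a root agent,
$$\varphi_i=\frac{(g_i+2d_ie_i)^2}{2d_i}-e_i(u_i+2d_ie_i),$$
which is nonnegative under (11). The proof of Theorem 1 thus gives $V(t)\le \mathrm e^{-2\lambda t}V(0)$ on the root component.

Next we check (6). Under (11), $e_j\dot e_j\ge2d_je_j^2$. If a root agent $j$ has been silent for at least $2h_j$ at time $t$, it follows that
$$(1-\mathrm e^{-2d_jh_j})|e_j(t)|\le|e_j(t)-e_j(t-h_j)|=|x_j(t)-x_j(t-h_j)|=O(\mathrm e^{-\lambda t}).$$
Otherwise its broadcast value is less than $2h_j$ old. In both cases $\hat x_j=O(\mathrm e^{-\lambda t})$, so (6) holds. For a single leader it is again trivial.

Finally, for a follower, use the notation of the proof of Theorem 2 and put $\tilde e_i=e_i/v_i$. Then
$$(d_i-\rho)(n_i^2-\hat y_i^2)-2y_i(\dot y_i+\rho y_i)=(d_i-\rho)(n_i-\hat y_i+2\tilde e_i)^2+2\rho\tilde e_i^2-2\tilde e_i(\dot y_i+2d_i\tilde e_i).$$
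The right side is nonnegative under (11). So (8) holds, and the proof of Theorem 2 gives $r\ge\lambda$. ∎

## 5 Examples

The three examples below are analytic. The first illustrates Theorem 3, and the other two concern the unmodified static rule.

**Example 1.** Consider
$$L=\begin{bmatrix}-2&2&0\\0&-2&2\\9&0&-9\end{bmatrix}.$$
The eigenvalues of $-L$ are $0,5,8$. The right and left eigenvectors for $\lambda=5$ are $[4,-6,9]^\top$ and $[3,-2,-1]^\top$, so agent 3 has $p=-3/5$. Let it broadcast with period $h$ and the other two agents with period $h/3$. By (9), there is a trajectory with $r=5-\frac56h+O(h^2)$.

**Example 2.** Take the directed cycle with unit weights and $m\ge4$, and put $s=\sqrt\gamma/2$. Here $\vartheta_i=s|u_i|$, so all moving agents trigger together at the multiples of $s$, and $x(ks)=(I+sL)^kx(0)$. With $\lambda=1-\cos(2\pi/m)\le1$, almost every trajectory has
$$r=-\frac1{2s}\ln\big[1-2s(1-s)\lambda\big]<\lambda .$$
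The inequality follows from $\mathrm e^{-2s\lambda}<1-2s\lambda+2s^2\lambda^2$. As $m\to\infty$, we have $r/\lambda\to1-\sqrt\gamma/2$. On the undirected cycle, by contrast, Theorem 4 gives $r/\lambda\ge1-O(1/m)$ for fixed $\gamma$.

**Example 3.** Again put $s=\sqrt\gamma/2$. Join two hubs by an undirected link of weight $\eta=s^6/800$, and attach two leaves to each hub by undirected links of weight one. Take $\varepsilon_i=s^3$. Here $d_{\min}=1$, so Theorem 4 bounds the relative loss by $O(\sqrt{\gamma\lambda})$ as $\gamma\to0$. This order is attained.

**Property 1.** There is $c>0$ such that, for all sufficiently small $\gamma$, the static rule on this tree has a trajectory with $r\le\lambda(1-c\sqrt{\gamma\lambda})$.

**Proof.** Give one hub and its leaves the states $a,b,b$, and the other three agents the opposite states. The rule preserves this symmetry. Put $y=\hat a-\hat b$ and $\delta=s\sqrt{4\eta/(2+\eta)}=s^4/20+O(s^{10})$. Then
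$$\dot a=-2y-2\eta\hat a,\qquad\dot b=y,\qquad|e_b|\le s|y|,\qquad\vartheta_a^2=\delta^2\hat a^2+\frac{2s^2y^2}{2+\eta}.$$

A *cycle* starts at a hub trigger at which $a>0$ and $p:=(a-b)/(\delta a)\in[0.8,0.9]$. It ends at the second subsequent hub trigger of type (a). Choose the initial state so that a cycle starts at time $0$.

The rule is invariant under scaling, so in studying one cycle we may assume $\delta a=1$ at its start. While $\hat a-1/\delta$ and $y$ stay bounded,
$$2\eta\hat a=\frac{s^2}{20}+O(s^6),\qquad\vartheta_a=1+\frac{s^2y^2}2+O(s^4).\tag{12}$$
All error terms below are uniform in $p$.

*Triggers of type (b).* A hub trigger of this type is caused by a broadcast of the leaves. After it, all six errors vanish, so nobody triggers for a time $s/3>s^3$. Hence each half of a cycle contains at most one such trigger. It occurs within $s^3$ of the start of that half and changes $\hat a$ by $O(s^3)$.

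*One cycle.* While the hub is silent, $Y=\hat a-b$ satisfies $y=(1+O(s))Y$, $\dot Y=-y$ and $\dot e_a=2y+O(s^2)$. So in the first half,
$$y=p\,\mathrm e^{-t}+O(s),\qquad e_a=2p(1-\mathrm e^{-t})+O(s).$$
This half ends at time $\ln\frac p{p-1/2}+O(s)$, with $y=p-\frac12+O(s)$. At that instant, $e_a$ lies between the values of $\vartheta_a$ before and after any simultaneous leaf broadcast. By (12), $a$ has therefore fallen by
$$1+\frac{s^2}2\Big(p-\frac12\Big)^2+O(s^3).$$
Now $a-b=-p'+O(s)$, where $p'=\frac32-p\in[0.6,0.7]$. The second half is the mirror image of the first, with $p'$ in place of $p$.

The cycle thus lasts $T(p)+O(s)$, where
$$T(p)=\ln\frac p{p-1/2}+\ln\frac{p'}{p'-1/2}.$$
Over the cycle,
$$\Delta a=\frac{s^2}2\Big(\frac34-p\Big)+O(s^3),\qquad\Delta(a+2b)=-\int2\eta\hat a\,dt=-\frac{s^2}{20}T(p)+O(s^3).$$
Since $2(a-b)=3a-(a+2b)$ and $\delta a$ changes by $O(s^6)$,
$$\Delta p=\frac{s^2}2H(p)+O(s^3),\qquad H(p)=\frac{T(p)}{20}-\frac32\Big(p-\frac34\Big).$$
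Both $T(0.8)=\ln\frac{28}3$ and $T(0.9)=\ln\frac{27}2$ lie in $(2,3)$, so $H(0.8)>0>H(0.9)$. For small $s$, the step points inward near both ends of $[0.8,0.9]$, and elsewhere it is too short to leave the interval. Every cycle is therefore followed by another.

*The rate.* Changing variable from $t$ to $\zeta=2p(1-\mathrm e^{-t})$ in the first half, and similarly in the second, gives
$$\int_{\rm cycle}e_a\,dt=\int_0^1\Big(\frac\zeta{2p-\zeta}-\frac\zeta{2p'-\zeta}\Big)d\zeta+O(s)\le-c_1 .$$
Here $c_1>0$ is an absolute constant, because $2p\ge1.6$ and $2p'\le1.4$. Also $\int_{\rm cycle}e_b\,dt=O(s)$.

The eigenvalues of $-L$ are $0,1,1,3$ and the two roots of $z^2-(3+2\eta)z+2\eta$. So $\lambda$ is the smaller root, and $\lambda\sim2\eta/3$. The slow coordinate $Z=(1-\lambda)a+2b$ satisfies
$$\dot Z=-\lambda\big[Z+(1-\lambda)e_a+2e_b\big],$$
and $Z=3/\delta+O(1)$ throughout the cycle. Over a cycle of duration $\Delta t$, it follows that
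$$\Delta\ln Z\ge-\lambda\,\Delta t+c_1\lambda\delta/4$$
for small $s$. The durations are bounded above and below by positive constants, and $|Z|\le3\|x\|$. Hence $r\le\lambda(1-c_2\delta)$ for an absolute constant $c_2>0$. Since $\delta\sim\frac12\sqrt{3\gamma\lambda}$, the claim follows. ∎

In particular, the deadline in principle 1 cannot be omitted, even on undirected graphs.

## 6 Conclusion

We compared sampled and held broadcasts with continuous feedback on digraphs with a spanning tree. When the root component is detailed balanced, explicit local bounds on the inter-event times preserve the full convergence rate, however the trigger times are generated. When it is not, suitable gains and arbitrarily frequent broadcasts can lower the rate. The static rule can be slower than continuous feedback even on an undirected tree, and under detailed balance a local deadline removes this loss.

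Two questions remain open. The least constant $c$ for which gaps at most $1/(d_i+c\lambda)$ suffice in the root component lies in $[1/2,1]$, but we have not determined it. Also, Theorem 3 concerns all gains together, and it does not characterize the individual Laplacians that are lossless.
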